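# Kashin's theorem for the invariant subspaces of subgaussian Wigner matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be an $N\times N$ real symmetric matrix whose entries on and above the diagonal are i.i.d., centered, non-degenerate and subgaussian, for example random signs. We prove that, with probability tending to 1, the normalized $\ell_1$ and $\ell_2$ norms are equivalent on all proper invariant subspaces of $H$ simultaneously, with a constant polynomial in $1/\delta$ in codimension $\delta N$. If the omitted eigenvalues are consecutive, the constant has the optimal Garnaev–Gluskin order. We give corresponding estimates for sections of any fixed symmetric convex body. We also show that all submatrices of the eigenvector matrix obey, up to a constant, the uniform norm bound valid for a Haar orthogonal matrix.

## 1. Introduction

Let $\beta$ be a real random variable with mean 0 and variance 1 such that $\mathbb E\exp(b\beta^2)<\infty$ for some $b>0$. Let $H$ be the symmetric $N\times N$ matrix for which $\sqrt N H_{ij}$, $i\le j$, are independent copies of $\beta$. Throughout, $N$ is large, $C,c$ are positive constants depending only on the law of $\beta$, and $\asymp$ means equality up to such constants. We write $\|\cdot\|$ for the Euclidean and operator norms.

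Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $H$ and $u_1,\dots,u_N$ an orthonormal eigenbasis. For $J\subset\{1,\dots,N\}$, let $P_J$ be the orthogonal projection onto $\operatorname{span}\{u_j:j\in J\}$. With probability tending to 1 the spectrum is simple [21], and then the invariant subspaces of $H$ are exactly the $2^N$ spaces $\ker P_J$.

Rudelson [16] proved that the range of a $(1+\delta)n\times n$ matrix $A$ with i.i.d. subgaussian entries is a nearly Euclidean subspace of $\ell_1$, with distortion polynomial in $1/\delta$. This range is a special invariant subspace of $AA^T$, since it is spanned by independent vectors. One may ask whether all invariant subspaces of a random matrix behave in this way. We answer this question for $H$.

Individual eigenvectors of $H$ are well understood. Their sup-norms were estimated in [4], and optimally in [2]; see also [13]. Their mass on sets of coordinates is treated in [12] and, from below, by the no-gaps theorem of [18]. These results say little about linear combinations of a proportion of the eigenvectors. The isotropic local law [7] controls $\|P_Jx\|$ when $J$ is a long interval. It does not apply to scattered sets $J$, and its probability estimate does not allow a union bound over exponentially many vectors $x$. Our main result removes both restrictions.

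**Theorem 1.1.** *There are events $\Omega=\Omega_N$ with $\mathbb P(\Omega)\to1$ such that the following holds for every $x\in S^{N-1}$.*

*(a) If $N^{-1/600}\le\delta\le1/2$, then*
$$\mathbb P\Big(\Omega,\ \min_{|J|\ge\delta N}\|P_Jx\|\le\delta^{C}\Big)\le\exp(-\delta^{C}N).$$

*(b) If $1\le d\le N$ and $t\ge0$, then*
$$\mathbb P\Big(\Omega,\ \max_{|J|\le d}\|P_Jx\|^2>C\,\frac{d\log(eN/d)+t}{N}\Big)\le e^{-t}.$$

*(c) If $C\log N\le d\le N$, then on $\Omega$, outside an event of probability $e^{-cd}$, every interval $J$ of $d$ indices satisfies $cd/N\le\|P_Jx\|^2\le Cd/N$.*

The exponent obtained in (a) is large, and we claim no rate for $\mathbb P(\Omega)\to1$.

In the proof we reveal $H$ one row at a time and move the spectral parameter along a characteristic curve. Such curves go back to Pastur and are a standard tool for local laws; see [19], where the entries evolve in continuous time. The new point is a large deviation estimate for many spectral parameters at once (Proposition 3.3). It says that failures of the isotropic law in different spectral windows, even windows holding a bounded number of eigenvalues, are as unlikely as if they were independent. One additional row then takes us below the eigenvalue spacing, which gives (a).

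## 2. Submatrices and Euclidean sections

Let $U_{I,J}=(u_j(i))_{i\in I,j\in J}$. Norms of these submatrices govern uncertainty principles for the eigenbasis, and the need for estimates on them is pointed out in [15]. The sup-norm bound gives only $\|U_{I,J}\|^2\le C|I||J|\log N/N$.

**Corollary 2.1.** *With probability tending to 1, all non-empty $I,J$ satisfy*
$$\|U_{I,J}\|^2\le \frac CN\Big(|I|\log\frac{eN}{|I|}+|J|\log\frac{eN}{|J|}\Big).$$

For a Haar matrix this order is already attained by the largest entries of one row or one column.

*Proof.* The norm $\|U_{I,J}\|$ is the maximum of $\|P_Jx\|$ over unit vectors supported on $I$. For $|I|=s$, take a $\frac12$-net of size $5^s$ in this sphere and apply (b) with $t=Cs\log(eN/s)$. The union bound over the nets, the sets $I$ and the values of $d$ costs at most $1/N$. ∎

For a bounded set $K\subset\mathbb R^N$ put $M^*(K)=N^{-1/2}\,\mathbb E\sup_{x\in K}\langle\Gamma,x\rangle$, where $\Gamma$ is a standard Gaussian vector. The low $M^*$-estimate [14] bounds the diameter of a Haar distributed section of codimension $\delta N$ by $C\delta^{-1/2}M^*(K)$.

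**Corollary 2.2.** *Let $K\subset\mathbb R^N$ be a fixed symmetric convex body. On $\Omega$, outside an event of probability $N^{-2}$, every non-empty $J$ satisfies, with $\delta=|J|/N$,*
$$\operatorname{diam}(K\cap\ker P_J)\le(2/\delta)^CM^*(K).$$
*If $J$ is an interval and $|J|\ge C\log N$, the factor $(2/\delta)^C$ can be replaced by $C\delta^{-1/2}$.*

*Proof.* Fix $d=|J|$. Let $r$ be half of the claimed bound and $T=r^{-1}K\cap S^{N-1}$, so that $M^*(T)\le M^*(K)/r$. It suffices to show that $P_J$ does not vanish on $T$.

Let $C_1$ be the exponent in (a). Passing to a subset of $J$, assume $\delta\le1/2$. If $\delta<N^{-1/600}$ or $\delta^{C_1}<N^{-1/2}$, the first claim follows from $\operatorname{diam}K\le C\sqrt NM^*(K)$. Otherwise Sudakov's inequality gives a $\delta^{C_1}$-net of $T$ whose cardinality has logarithm at most $CNM^*(T)^2\delta^{-2C_1}\le\delta^{C_1}N/2$. Apply (a) to its points and use $\|P_J\|\le1$.

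For intervals, put $\|x\|_*=\max_J\|P_Jx\|$, the maximum being over intervals of length $d$. Applying (c) to longer intervals gives
$$\mathbb P\big(\Omega,\ \|x\|_*>C\sqrt{t/N}\,\|x\|\big)\le e^{-t},\qquad t\ge d.$$
Use generic chaining, started at the level $2^m\asymp d$, and the majorizing measure theorem $\gamma_2\le C\sqrt NM^*$ [20]. On $\Omega$, outside an event of probability $e^{-d}$, we get
$$\sup\{\|x\|_*:x\in T-T,\ \|x\|\le\rho\}\le C\big(M^*(T)+\rho\sqrt\delta\big).$$
Choose a small constant $\rho$, and then make $M^*(T)/\sqrt\delta$ small by the choice of $r$. By Sudakov's inequality and (c), outside an event of probability $e^{-cd/2}$ we have $\|P_Jx\|\ge\sqrt{c\delta}$ on a $\rho$-net of $T$. This exceeds the last supremum. Finally, sum the failure probabilities over $d$. ∎

Kashin [6] showed that $\ell_1^N$ has nearly Euclidean subspaces of any proportional codimension $\delta N$. Garnaev and Gluskin [5] found the best possible distortion, which has order $\min(\sqrt N,\sqrt{\log(2/\delta)/\delta})$. Ranges of sign and subgaussian matrices were studied in [9,1,16].

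**Corollary 2.3.** *With probability tending to 1, every $H$-invariant subspace $E$ of codimension $\delta N\ge1$ satisfies*
$$\|x\|_1\le\sqrt N\,\|x\|\le(2/\delta)^C\|x\|_1\qquad(x\in E).$$
*If $E^\perp$ is spanned by consecutive eigenvectors, the factor $(2/\delta)^C$ can be replaced by $C\sqrt{\log(2/\delta)/\delta}$.*

In particular, every division of the eigenbasis into two halves is an orthogonal Kashin decomposition of $\mathbb R^N$.

*Proof.* Apply Corollary 2.2 to the bodies $K_s=\sqrt sB_1^N\cap B_2^N$, $1\le s\le N$, for which $M^*(K_s)^2\le C(s/N)\log(eN/s)$. If $\operatorname{diam}(K_s\cap E)<2$, then $\|x\|_1\ge\sqrt s\|x\|$ on $E$. Take $s=\lfloor(\delta/2)^{C}N\rfloor$ in the first case and $s=\lfloor c\delta N/\log(2/\delta)\rfloor$ in the second. In the second case $s\ge1$ forces $\delta N\ge C\log N$ if $c$ is small. If $s=0$, use $\|x\|\le\|x\|_1$. ∎

## 3. Proof of Theorem 1.1

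### 3.1. Standard tools

Let $X\in\mathbb R^m$ have independent coordinates distributed as $\beta$. The Hanson–Wright inequality [17] states that, for real symmetric $A$,
$$\mathbb P(|X^TAX-\operatorname{tr}A|>t)\le2\exp\big(-c\min(t^2/\|A\|_{HS}^2,\ t/\|A\|)\big).$$
Consequently, if $\|A\|\le c$ and $\xi\in\mathbb R^m$, then
$$\mathbb E\exp(X^TAX-\operatorname{tr}A+\xi^TX)\le\exp(C\|A\|_{HS}^2+C\|\xi\|^2).\tag{1}$$
We also use the Boole–Loomis inequality [10]: for real $\alpha_l,t_l$,
$$\Big|\Big\{E\in\mathbb R:\Big|\sum_l\frac{\alpha_l}{t_l-E}\Big|>t\Big\}\Big|\le\frac Ct\sum_l|\alpha_l|.\tag{2}$$

**Lemma 3.1.** *(i) Let $g\ge0$ be smooth and convex, with $\|\nabla g\|^2\le g$. Then $\mathbb Ee^{\lambda g(X)}\le\exp(2\lambda\,\mathbb Eg(C\Gamma))$ for $0\le\lambda\le c$, where $\Gamma$ is standard Gaussian.*

*(ii) If $\mathbb P(X\in\mathcal A)\ge1/2$ and $0<\rho<1$, then $\mathbb P(\operatorname{dist}(X,\mathcal A)\ge\rho\sqrt m)\le C\exp(-c\rho^8m)$.*

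*Proof.* (i) For large $C$ we have $\mathbb E(\pm\beta-t)_+\le\mathbb E(C\Gamma_1-t)_+$ for all $t\ge0$. Thus $\beta$ is dominated by $C\Gamma_1$ in the convex order, and we may replace $X$ by $C\Gamma$. Now use Herbst's argument, as in [3]. For $\phi(\lambda)=\log\mathbb Ee^{\lambda g(C\Gamma)}$, the Gaussian logarithmic Sobolev inequality gives $(\phi/\lambda)'\le C^2\phi'/2$. Integration proves the claim.

(ii) We may assume that $\rho^8m$ is large. Put $p=\lfloor c\rho^4m\rfloor$. Let $\mathcal B$ be the set of vectors whose restriction to any $p$ coordinates has norm less than $\rho\sqrt m/2$. A union bound gives $\mathbb P(X\notin\mathcal B)\le e^{-p}$. By the bounded differences inequality, outside an event of probability $Ce^{-cp^2/m}$, the vector $X$ differs in at most $p$ coordinates from a point of $\mathcal A\cap\mathcal B$. ∎

### 3.2. Cells and minors

Let $n\ge2$ be a power of 2 and put $L=N/n$. We always assume that $L\ge L_0$, a large constant. Cut $[0,\pi]$ into $n$ consecutive intervals of equal mass for $\sin^2\theta\,d\theta$. Let $\theta_j$ and $\sigma_j$ be the midpoint and length of the $j$-th interval. Its image $\mathcal C_j$ under $\theta\mapsto-2\cos\theta$ is the $j$-th *cell*. The cells partition $[-2,2]$, and each has semicircle mass $1/n$.

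Put $w_j=e^{-\sigma_j+\mathrm i\theta_j}$, $y_j=\operatorname{Im}w_j$ and $\hat\jmath=\min(j,n+1-j)$. Then
$$y_j\asymp(\hat\jmath/n)^{1/3},\qquad\sigma_j\asymp\frac{y_j}{\hat\jmath}\asymp\frac1{ny_j^2},\qquad|\mathcal C_j|\asymp\frac1{ny_j}.\tag{3}$$
For $w$ in the upper half of the unit disc and $0\le k\le N$, define
$$z_k=-\frac1w-\frac kNw,\qquad s_k=|w|^{-2}-\frac kN,\qquad\ell_k=Ns_k,\qquad\eta_k=\operatorname{Im}z_k=s_k\operatorname{Im}w.$$
For $w=w_j$ we have $s_k\ge2\sigma_j$ and
$$y_j^2\ell_k\asymp\frac{Ls_k}{\sigma_j},\qquad\sum_k\frac{(\sigma_j/s_k)^{1/4}}{\ell_k}\le C,\qquad\sum_k\frac1{\ell_k^2}\le\frac{Cy_j^2}L.\tag{4}$$
The endpoint $z^j=z_N(w_j)$ has imaginary part $\asymp|\mathcal C_j|$ and lies within $C|\mathcal C_j|$ of $\mathcal C_j$.

Let $H_k$ be the upper left $k\times k$ corner of $H$ and $G_k(z)=(H_k-z)^{-1}$. Write $\mathbb E_k$ for conditional expectation given $H_k$, and let $(a_k,h_k)\in\mathbb R^k\times\mathbb R$ be the last column of $H_{k+1}$. The functions
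$$F_k(z)=z-h_k+a_k^TG_k(z)a_k,\qquad\Phi_k(z)=\mathbb E_kF_k(z)=z+\frac1N\operatorname{tr}G_k(z)$$
map the upper half-plane into itself. When $G_k$ is applied to $x\in\mathbb R^N$, only the first $k$ coordinates of $x$ are used. The Schur complement formula gives
$$x^TG_{k+1}x=x^TG_kx-\frac{(x_{k+1}-a_k^TG_kx)^2}{F_k},\qquad\Phi_{k+1}=\Phi_k-\frac{F_k'}{NF_k}.\tag{5}$$

**Definition 3.2.** The cell $j$ is *$\varepsilon$-regular* if, for $w=w_j$ and all $0\le k<N$,
$$|F_k(z_{k+1})+1/w_j|\le\varepsilon y_j(\sigma_j/s_{k+1})^{1/4}.$$
It is *balanced* for a unit vector $x$ if $|x^TG_N(z^j)x-w_j|\le y_j/2$.

Regularity does not depend on $x$.

### 3.3. Unbalanced cells

**Proposition 3.3.** *There is a constant $\varepsilon>0$ such that, for every $x\in S^{N-1}$ and every set $S$ of cells,*
$$\mathbb P(\text{all cells of }S\text{ are }\varepsilon\text{-regular and unbalanced})\le e^{-cL|S|}.$$

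*Proof.* The constants below do not depend on $\varepsilon\le1/2$.

*Step 1: one cell.* We omit the index $j$. Put $r_k=\sum_{i>k}x_i^2$ and
$$W_k=x^TG_k(z_k)x+r_kw,\qquad W_k^+=x^TG_k(z_{k+1})x+r_kw.$$
These points lie in the closed upper half-plane, and $W_0=w$. Let $\tau$ be the first $k$ with $|W_k-w|>y/2$, or $N$ if there is none.

Let $k<\tau$. Then $\|G_k(z_k)x\|^2=\operatorname{Im}(x^TG_k(z_k)x)/\eta_k\le2/s_k$. Since $z_{k+1}-z_k=-w/N$ and $N\eta_k\ge cL$, the resolvent identity gives $\|G_k(z_{k+1})x\|^2\le C/s_k$ and
$$W_k^+-W_k=-\frac wN\,x^TG_k(z_{k+1})^2x+O\Big(\frac1{y\ell_k^2}\Big),\qquad|W_k^+-W_k|\le\frac C{\ell_k}\le\frac y4.$$
Put $q=a_k^TG_k(z_{k+1})x$ and $\varepsilon_k=\varepsilon(\sigma/s_{k+1})^{1/4}$. If the cell is $\varepsilon$-regular, then (5) gives
$$W_{k+1}-W_k^+=w(q^2-2x_{k+1}q)+O\big(\varepsilon_ky\,(x_{k+1}^2+|q|^2)\big).$$

We pass to the disc by a Cayley transform. Define
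$$\psi(W)=\frac{w-\bar w}w\cdot\frac{W-w}{W-\bar w},\qquad b=\frac{W_k^+-w}{W_k^+-\bar w},\qquad v=(1-b)G_k(z_{k+1})x.$$
Here $b$ and $v$ depend only on $H_k$. We have $|b|\le1$, $|1-b|\asymp1$, $\|v\|^2\le C/s_k$ and $\psi'(W_k^+)=(1-b)^2/w$.

In the closed upper half-plane $|\psi'|\le C$ and $|\psi''|\le C/y$. So the first order Taylor remainder for an increment of size $t$ is at most $C\min(t,t^2/y)$. Expanding at $W_k^+$, we obtain for an $\varepsilon$-regular cell
$$\psi(W_{k+1})-\psi(W_k)=(a_k^Tv)^2-\frac{v^Tv}N-2x_{k+1}(1-b)a_k^Tv+O\Big(\frac{\chi(|a_k^Tv|)}y+\varepsilon yx_{k+1}^2+\frac1{y\ell_k^2}\Big),\tag{6}$$
where
$$\chi(t)=(\varepsilon_ky^2+x_{k+1}^2)\,t^2+\frac{yt^4}{y+t^2}.$$
The function $\chi$ is convex and increasing on $[0,\infty)$. Since $\chi\le3t^2$ and $t\chi'\le4\chi$, we have $(\chi')^2\le48\chi$.

*Step 2: the Gram matrix.* Restore the indices, and call $j$ active at time $k$ if $\tau_j>k$. Put $\omega_j=1/(\sqrt n\,y_j)\asymp\sqrt{\sigma_j}$. We claim that, for every realization of $H$ and every set $S'$ of cells,
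$$\Big\|\sum_{j\text{ active}}\alpha_j\omega_jv_j\Big\|^2\le C\sum_j|\alpha_j|^2\qquad(\alpha_j\in\mathbb C),\tag{7}$$
$$\frac1N\sum_{k<N}\Big\|\sum_{j\in S'\text{ active}}\omega_jv_jv_j^T\Big\|_{HS}^2\le C|S'|.\tag{8}$$
Introduce
$$K_k(i,j)=\frac{w_i\bar w_j}{1-\frac kNw_i\bar w_j},\qquad Q_{ij}=\frac1{|w_i-\bar w_j|},\qquad D_{ij}=|1-w_i\bar w_j|\asymp\sigma_i+\sigma_j+|\theta_i-\theta_j|.$$
Expansion in a geometric series shows that the matrix $K_k$ is positive semidefinite. Therefore, on the active indices, the matrix
$$\Lambda_k(i,j)=\langle v_i,v_j\rangle+\big(r_k(1-b_i)(1-\bar b_j)+b_i\bar b_j\big)K_{k+1}(i,j)$$
dominates the Gram matrix $(\langle v_i,v_j\rangle)$. This is a version of the classical domination of a de Branges–Rovnyak kernel by the Szegő kernel. By the Schur product theorem, $(\Lambda_k(i,j)^2)$ also dominates $(\langle v_i,v_j\rangle^2)$.

We compute $\Lambda_k$ from the resolvent identity and the relations
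$$z_{k+1}(w_i)-\overline{z_{k+1}(w_j)}=\frac{w_i-\bar w_j}{K_{k+1}(i,j)},\qquad(1-b)W_k^+=w-b\bar w.$$
The result is
$$\frac{\Lambda_k(i,j)}{K_{k+1}(i,j)}=1-\frac{b_i(\bar w_i-\bar w_j)+\bar b_j(w_i-w_j)-2b_i\bar b_j\operatorname{Re}(w_i-w_j)}{w_i-\bar w_j}=1+O\big(\min(1,D_{ij}Q_{ij})\big).\tag{9}$$
The last step uses $|w_i-w_j|\le\min(D_{ij},1/Q_{ij})$.

We have $Q\ge1/2$, $|K_k|\asymp(D+1-k/N)^{-1}$ and $|\operatorname{Re}K_k|\le C(\Pi_k+1)$, where
$$\Pi_k(i,j)=\frac{\sigma_i+\sigma_j+1-k/N}{(D_{ij}+1-k/N)^2}.$$
Hence (9) yields $\operatorname{Re}\Lambda_k\le C(\Pi_{k+1}+Q)$ entrywise. Next, $K_{k+1}-K_k=K_kK_{k+1}/N$ entrywise, so for $m\le N$,
$$\frac1N\sum_{k<m}K_{k+1}^2=K_m-K_0+O\Big(\frac1{ND^2}\Big),\qquad\frac1N\sum_{k<m}|K_{k+1}|^2\le\frac CD.$$
Since $1/(ND^2)\le C\Pi_N$, it follows from (9) that
$$\frac1N\sum_{k<\tau_i\wedge\tau_j}\operatorname{Re}\big(\Lambda_k(i,j)^2\big)\le C\big(\Pi_{\tau_i}+\Pi_{\tau_j}+\Pi_N+Q\big)(i,j).\tag{10}$$

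It remains to sum these kernels. We use three facts.

- By (3), $\omega_i\omega_jQ_{ij}\le C(\hat\imath\hat\jmath\max(\hat\imath,\hat\jmath))^{-1/3}$. The Schur test with weights $\hat\jmath^{-1/2}$ shows that this matrix has norm at most $C$.
- If $y_i/y_j\notin[1/2,2]$, then $|w_i-\bar w_j|\le3|w_i-w_j|$, and so $\Pi_k(i,j)\le CQ_{ij}$.
- Fix $i$ and $k$. The indices $j$ with $y_i/y_j\in[1/2,2]$ have $\sigma_j\asymp\sigma_i$, and their angles are $c\sigma_i$-separated. Comparison with the integral of a Poisson kernel bounds the sum of $\omega_i\omega_j\Pi_k(i,j)$ over these $j$ by $C$.

These facts give (7) for $\alpha_j\ge0$, and complex coefficients are split into four non-negative parts. They also show that the right side of (10), summed over $i,j\in S'$ with weights $\omega_i\omega_j$, is at most $C|S'|$. This proves (8).

*Step 3: an exponential moment.* If the cell $j$ is unbalanced, then $|\psi_j(W_{\tau_j})|\ge2y_j/5$. On the event in the proposition there are therefore $\nu\in\{\pm1,\pm\mathrm i\}$ and $S'\subset S$ with $|S'|\ge|S|/4$ such that $\operatorname{Re}(\nu\psi_j(W_{\tau_j}))\ge y_j/4$ for all $j\in S'$.

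Fix $\nu$ and $S'$, and put $X_k=\sqrt Na_k$. Multiply (6) by $\nu L/y_j$, take real parts, and sum over $k<\tau_j$ and $j\in S'$. By (4),
$$\sum_k\big(X_k^TA_kX_k-\operatorname{tr}A_k+\xi_k^TX_k+Cg_k(X_k)\big)\ge\Big(\frac L4-C\varepsilon L-C\Big)|S'|.\tag{11}$$
Here, with all sums taken over the active $j\in S'$,
$$A_k=\operatorname{Re}\Big(\nu\sum y_j\omega_j^2v_jv_j^T\Big),\qquad\xi_k=-2x_{k+1}\sqrt L\,\operatorname{Re}\Big(\nu\sum(1-b_j)\omega_jv_j\Big),$$
$$g_k(X)=\sum\frac L{y_j^2}\,\chi_j\Big(\frac{|X^Tv_j|}{\sqrt N}\Big).$$
These three objects depend only on $H_k$.

The dual form of (7) is $\sum\omega_j^2|u^Tv_j|^2\le C\|u\|^2$. It gives $\|A_k\|\le C$. Together with $(\chi_j')^2\le48\chi_j$ and the Cauchy–Schwarz inequality, it also gives $\|\nabla g_k\|^2\le Cg_k$. Since $y_j\omega_j=\sqrt{L/N}$, estimates (7) and (8) imply
$$\sum_k\big(\|A_k\|_{HS}^2+\|\xi_k\|^2\big)\le CL|S'|.$$
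The contribution of one cell to the Gaussian mean $\mathbb E_\Gamma g_k(C\Gamma)$ is at most
$$C\Big(\frac{L\varepsilon_k}{\ell_k}+x_{k+1}^2+\frac L{y^2\ell_k^2}\Big).$$
By (4), the sum of these means over $k$ is at most $C(\varepsilon L+1)|S'|$.

All these bounds hold for every realization. Apply (1), Lemma 3.1(i) and the Cauchy–Schwarz inequality conditionally at each step. The resulting exponential supermartingale shows that, for $0<\lambda\le c$, the probability of (11) is at most
$$\exp\big(-\lambda|S'|\,(L/4-C\lambda L-C\varepsilon L-C)\big).$$
Choose $\lambda$ and $\varepsilon$ small and $L_0$ large, and sum over the at most $4\cdot2^{|S|}$ choices of $(\nu,S')$. ∎

From now on $\varepsilon$ is fixed, and *regular* means $\varepsilon$-regular.

### 3.4. Irregular cells

**Proposition 3.4.** *There is $c_0>0$ such that, with probability tending to 1, for every admissible $n$ at most $ne^{-c_0L}$ cells are irregular.*

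*Proof. Step 1: a recursion.* Fix a cell and omit its index. Let $\mathcal W$ consist of $w_j$ and the points $e^{-2^r\sigma+\mathrm i\theta}$ with $r\in\mathbb N$ and $2^r\sigma\le1$. All of them have $|w|\asymp1$ and $\operatorname{Im}w\asymp y$, and they satisfy (4). For $w\in\mathcal W$ put
$$\zeta=-1/w,\qquad\Delta_k=\Phi_k(z_k)-\zeta,\qquad Y_k=N\eta_k\Delta_k.$$
Then $Y_0=0$. Let $\kappa>0$ be a small constant. Let $T$ be the first $k$ such that $|Y_k|>\kappa L(s_k/\sigma)^{1/4}$ for some $w\in\mathcal W$, with $T=\infty$ if there is none. For $k<T$,
$$|\Delta_k|\le C\kappa y(\sigma/s_k)^{3/4}.\tag{12}$$

Let $k<\min(T,N)$. By the Schwarz–Pick lemma, $|\Phi_k-\zeta|\le\frac12\operatorname{Im}\zeta$ on the disc $|z-z_k|\le\eta_k/10$. On this disc, therefore, $|\Phi_k|\ge1/2$ and
$$\frac1N+\frac{\|G_k\|_{HS}^2}{N^2}=\frac{\operatorname{Im}\Phi_k}{N\operatorname{Im}z}\le\frac C{\ell_k}.\tag{13}$$
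So $Z_k=F_k-\Phi_k$ satisfies $\mathbb E_kZ_k=0$ and $\mathbb E_k|Z_k|^2\le C/\ell_k$ there.

The harmonic function $\varphi=\arg F_k-\arg\Phi_k$ satisfies $|\varphi|\le\min(\pi,C|Z_k|)$ and $|\varphi-\operatorname{Im}(Z_k/\Phi_k)|\le C|Z_k|^2$ on the disc. The value of $F_k'/F_k-\Phi_k'/\Phi_k$ at $z_{k+1}$ is an average of $\varphi$ over the circle of radius $\eta_k/20$ around $z_{k+1}$, against a kernel bounded by $C/\eta_k$.

Insert this in (5), and expand $\Phi_k$ and $\Phi_k'/(N\Phi_k)$ at $z_k$. By Cauchy's estimates, the errors of these expansions are $O(y/(N\eta_k)^2)$. We obtain
$$Y_{k+1}=\alpha_kY_k+R_k,\qquad|R_k|\le C,\qquad|\mathbb E_kR_k|+\mathbb E_k|R_k|^2\le C/\ell_k,\tag{14}$$
where
$$\alpha_k=\Big(1-\frac1{\ell_k}\Big)\Big(1+\frac{\Phi_k'(z_k)}{N\zeta\,\Phi_k(z_k)}\Big).$$

*Step 2: the factor $\alpha_k$.* The hyperbolic derivative $p_k=\eta_k|\Phi_k'(z_k)|/\operatorname{Im}\Phi_k(z_k)$ is at most 1. Since $\operatorname{Im}\zeta/(N\eta_k|\zeta|^2)=1/\ell_k$, we have
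$$|\alpha_k|\le1+\frac{p_k-1+C|\Delta_k|/y}{\ell_k}.\tag{15}$$

Suppose that $s_k\le c_1y$, where $c_1$ is a small constant. Choose $w'\in\mathcal W$ with $-\log|w'|\in[s_k,2s_k)$. Then $|w-w'|\asymp s_k(w')\asymp s_k$, and
$$|z_k(w)-z_k(w')|=|w-w'|\,\Big|\frac1{ww'}-\frac kN\Big|\asymp s_ky\asymp\eta_k.$$
Thus the pseudo-hyperbolic distance $\rho$ between these two points lies in $[c,1-c]$. By (12), their images under $\Phi_k$ are at pseudo-hyperbolic distance at most $C(c_1+\kappa)\le\rho/2$.

Transfer $\Phi_k$ to a self-map $\phi$ of the disc with $\phi(0)=0$, and apply the Schwarz–Pick lemma to $\phi(z)/z$. This gives $p_k\le(\rho+\frac12)/(1+\frac\rho2)\le1-c$. For small $\kappa$ we conclude that
$$|\alpha_k|\le1-c/\ell_k\qquad\text{if }s_k\le c_1y.\tag{16}$$

*Step 3: one cell.* Put $V_k=\exp\sqrt{1+|Y_k|^2}$. For $k<T$, Taylor's formula and (14) give
$$\mathbb E_kV_{k+1}\le(1+C/\ell_k)\exp\sqrt{1+|\alpha_kY_k|^2}.$$
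By (12) and (15), this is at most $V_k\exp\big(C\ell_k^{-1}(1+\kappa^2L(\sigma/s_k)^{1/2})\big)$. If $s_k\le c_1y$, then (16) bounds it by $V_k\exp((C-c\log V_k)/\ell_k)$, and hence
$$\mathbb E_kV_{k+1}\le(1-1/\ell_k)V_k+C/\ell_k.\tag{17}$$
The sum of $1/\ell_k$ over the times with $s_k>c_1y$ is at most $C\log(2/y)$. Therefore, for all $k$,
$$\mathbb E\,V_k\mathbf 1_{T\ge k}\le Cy^{-C}e^{C\kappa^2L}.\tag{18}$$

Consider the events
$$\mathcal B_{k,w}=\{T\ge k,\ |Y_k|>\kappa L(s_k/\sigma)^{1/4}\},\qquad\mathcal B_k'=\{T>k,\ |Z_k(z_{k+1})|>\kappa y(\sigma/s_{k+1})^{1/4}\},$$
the second for $w=w_j$ only. If none occurs, then $T=\infty$. In that case (12) and the bound $|\Phi_k(z_{k+1})-\Phi_k(z_k)|\le C/\ell_k$ show that the cell is $\varepsilon/2$-regular, provided $\kappa$ is small and $L_0$ is large.

We bound $\mathbb P(\mathcal B_{k,w})$ by (18) and Markov's inequality. By (13), $\|G_k(z)\|\le1/\operatorname{Im}z$ and the Hanson–Wright inequality,
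$$\mathbb P(\mathcal B_k'\mid H_k)\le C\exp\big(-c\kappa^2L(s_k/\sigma)^{1/2}\big).$$
There are at most $C4^rL/y^2$ pairs $(k,w)$ with $s_k\le2^r\sigma$. Fix $\kappa$ so small that $C\kappa^2\le\kappa/2$ in (18). Summation gives
$$\mathbb P(\text{the cell }j\text{ is not }\varepsilon/2\text{-regular})\le\pi_j:=\min(1,Cy_j^{-C}e^{-cL}).$$

The fraction of cells with $y_j\le t$ is at most $Ct^3$. So the average of the $\pi_j$ is at most $e^{-3c_0L}$ for some $c_0>0$, if $L_0$ is large. By Markov's inequality, the assertion of the proposition holds for all $L>L_1$ outside an event whose probability tends to 0 as $L_1\to\infty$.

*Step 4: bounded $L$.* Fix $L_1$. Only boundedly many $n$ have $L\in[L_0,L_1]$, so it suffices to show that the failure probability tends to 0 uniformly in this range. Choose $y_0>0$ so that the cells with $y_j<y_0$ form a fraction at most $e^{-3c_0L_1}$. Fix a large integer $M$ and put $k_0=N-M$. Below, $o_M(1)$ tends to 0 as $M\to\infty$, uniformly in large $N$.

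Let $y_j\ge y_0$. Those events of Step 3 for which $\ell_k\ge\sqrt M$ have total probability $o_M(1)$. For the others, $k>k_0$ and $M\le\ell_{k_0}\le2M$, so (17) applies from time $k_0$ on. As $1-1/\ell_k=\ell_{k+1}/\ell_k$, iteration gives
$$\mathbb E_{k_0}V_k\mathbf 1_{T\ge k}\le C+M^{-1/2}V_{k_0}\mathbf 1_{T\ge k_0}.$$
Repeat the summation of Step 3 and use (18). The conditional probability, given $H_{k_0}$, that the cell is not $\varepsilon/2$-regular is at most $\pi_j$ plus a non-negative variable of mean $o_M(1)$. Hence, with probability $1-o_M(1)$, the conditional mean of the fraction of all cells that are not $\varepsilon/2$-regular is at most $3e^{-3c_0L}$.

Fix such an $H_{k_0}$. Apply Markov's inequality, and then Lemma 3.1(ii) with $\rho=N^{-1/10}$, to the remaining entries. With conditional probability $1-o(1)$ there is a symmetric matrix $\tilde H$ such that:

- $\tilde H_{k_0}=H_{k_0}$ and $\|H-\tilde H\|_{HS}=o(1)$;
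- at most $6ne^{-3c_0L}$ cells fail to be $\varepsilon/2$-regular for $\tilde H$.

The difference $H-\tilde H$ has rank at most $2M$. So its trace norm is $o(1)$, and the same holds for its corners.

For $k<k_0$ we have $F_k=\tilde F_k$. For $k\ge k_0$, use $F_k=\det(z-H_{k+1})/\det(z-H_k)$. It shows that $\log F_k-\log\tilde F_k$ is the Cauchy transform of a function $\xi$ which is a signed sum of four eigenvalue counting functions. Interlacing gives $|\xi|\le1$, and Lidskii's inequality gives $\|\xi\|_{L^1}=o(1)$. By Plancherel's theorem, the $L^2$ norm of $\log F_k-\log\tilde F_k$ on horizontal lines is uniformly $o(1)$.

The points $z_{k+1}(w_j)$ with $y_j\ge y_0$ have heights of order $1/N$ and mutual distances at least of order $1/N$, with constants depending on $M$ and $L_1$. The mean value inequality on disjoint discs around them gives
$$\sum_{j:\,y_j\ge y_0}|\log F_k-\log\tilde F_k|^2\big(z_{k+1}(w_j)\big)=o(N).$$
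Thus all but $o(n)$ of these cells that are $\varepsilon/2$-regular for $\tilde H$ are regular for $H$. The fraction of irregular cells is then at most $8e^{-3c_0L}\le e^{-c_0L}$. Let $N\to\infty$ and then $M\to\infty$. ∎

### 3.5. Parts (b) and (c)

By edge universality [8], the variables $N^{2/3}(\|H\|-2)$ are tight. Let $\Omega_0$ be the event that the conclusion of Proposition 3.4 holds and $\|H\|\le2+N^{-2/3}(\log N)^{1/3}$. Then $\mathbb P(\Omega_0)\to1$. Put
$$\mu=\sum_j\langle x,u_j\rangle^2\delta_{\lambda_j},\qquad f(z)=x^TG_N(z)x=\int\frac{d\mu(E)}{E-z}.$$

**Lemma 3.5.** *Let $B$ be a set of consecutive cells, at least half of which are balanced. Let $\mathcal C_B$ be their union and $3\mathcal C_B$ the concentric interval of triple length. Then $\mu(3\mathcal C_B)\le C|B|/n$.*

*Proof.* Let $y$ be the largest $y_j$ in $B$, attained at $w_*$, and put $\eta=1/(ny)$. By (3), $|\mathcal C_B|\asymp|B|\eta$, and $|w_j-w_*|\le Cy$ for $j\in B$. Also, at least $|B|/4$ balanced cells of $B$ have $y_j\ge cy$.

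The function $\varphi=\operatorname{Im}(-1/(f-\bar w_*))$ is positive, bounded and harmonic. For each of these balanced cells $\varphi(z^j)\ge c/y$, so Harnack's inequality gives $\varphi\ge c/y$ on $\mathcal C_j+\mathrm i\eta$. These cells fill a fixed proportion of $\mathcal C_B$.

By the Poisson formula, $\varphi(z)\ge c/y$ at the point $z$ of height $\eta+|\mathcal C_B|$ above the center of $\mathcal C_B$. Hence $\operatorname{Im}f(z)\le1/\varphi(z)\le Cy$, and $\mu(3\mathcal C_B)\le C|\mathcal C_B|\,y$. ∎

*Proof of (b), with $\Omega_0$ in place of $\Omega$.* Choose $n$ so that $C_1\le L/\log(eN/d)<2C_1$, where $C_1$ is large. If $d\ge n/10$, the claim is trivial. On $\Omega_0$ at most $d$ cells are irregular.

We use a Calderón–Zygmund selection. Call a cell *bad* if it is unbalanced or $\hat\jmath\le d$. Call a dyadic block of cells *heavy* if more than half of its cells are bad. Given $J$ with $|J|\le d$, mark the two extreme cells and all cells that contain some $\lambda_j$, $j\in J$.

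A marked cell which is not bad has mass at most $C/n$, by Lemma 3.5. A marked bad cell lies in a maximal heavy block. Either this block consists of all $n$ cells, or Lemma 3.5 applies to its parent. The parents arising from the two extreme cells have length at least $c(d/n)^{2/3}\ge c(\log N/N)^{2/3}$, so their triples cover the spectrum outside $[-2,2]$. In all cases
$$\|P_Jx\|^2\le C(d+R)/n=C(dL+RL)/N,$$
where $R$ is the total size of a family of at most $d+2$ disjoint heavy blocks.

If $R\ge12d$, then at least $R/2-3d\ge R/4$ cells of this family are regular and unbalanced. For a fixed family, Proposition 3.3 bounds the probability of this by $2^Re^{-cLR/4}\le e^{-c'LR}$. There are at most $(2eN/d)^{3d}\le e^{dL}$ families. So, outside an event of probability $e^{-t}$, we have $RL\le C(dL+t)$ for all $J$. ∎

*Proof of (c).* Let $L\ge C_1\log N$. On $\Omega_0$ all cells are regular. By Proposition 3.3, outside an event of probability $ne^{-cL}\le e^{-cL/2}$ they are all balanced. Extend the two extreme cells to half-lines. Lemma 3.5 and the bound on $\|H\|$ give $\mu(\mathcal C_j)\le C/n$ for all $j$. On the other hand,
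$$\int\frac{(\operatorname{Im}z^j)^2}{|E-z^j|^2}\,d\mu(E)=\operatorname{Im}z^j\cdot\operatorname{Im}f(z^j)\ge\frac cn.$$
By (3), $\operatorname{dist}(z^j,\mathcal C_i)\ge c|i-j|^{2/3}\operatorname{Im}z^j$ when $|i-j|$ is large. So the cells with $|i-j|\ge p$ contribute at most $Cp^{-1/3}/n$ to the integral. For a large constant $p$, any $2p$ consecutive cells therefore have mass at least $c/n$.

Let $\Omega_1\subset\Omega_0$ be the event that these two mass bounds hold for all coordinate vectors $x$ and all such $L$, and that the inequality of Corollary 2.1 holds. That corollary used only (b), so $\mathbb P(\Omega_1)\to1$.

Sum the mass bounds over the coordinate vectors. On $\Omega_1$, each cell contains at most $CL$ eigenvalues, and any $2p$ consecutive cells contain at least $cL$. Now take $L\asymp d/C_2$, with $C_2$ large. Then any $d$ consecutive eigenvalues lie in a bounded number of cells, and they include all the eigenvalues of some $2p$ consecutive cells. The mass bounds for $x$ give (c) on $\Omega_1$. ∎

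### 3.6. Part (a)

On $\Omega_1$, Corollary 2.1 gives $\|u_j\|_\infty^2\le C\log N/N$. It also shows that each $u_j$ has at least $c_3N$ coordinates of modulus at least $1/(2\sqrt N)$, because these coordinates carry mass at least $3/4$.

Call an index $i$ *good* if the matrix obtained by deleting row and column $i$, multiplied by $\sqrt{N/(N-1)}$, belongs to the event $\Omega_1$ of dimension $N-1$. Let $\Omega\subset\Omega_1$ be the event that at most $c_3N/4$ indices are not good. By Markov's inequality, $\mathbb P(\Omega)\to1$.

Put $\gamma=c_4\delta$, where $c_4$ is a small constant. Then $\gamma\ge N^{-1/500}$. We shall prove that
$$\mathbb P\Big(\Omega,\ \min_{|J|\ge\delta N}\|P_Jx\|\le\gamma^{17}\Big)\le CN\exp(-c\gamma^{280}N),\tag{19}$$
which implies (a).

*Step 1: choice of a row.* On the event in (19), at least $\delta N/2$ indices $j$ satisfy $|\langle x,u_j\rangle|\le\gamma^{16}/\sqrt N$. By double counting, there are a good index $i$ with $x_i^2\le1/2$ and a set $J'$ with $|J'|\ge c_3\delta N/4$ such that
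$$|\langle x,u_j\rangle|\le\frac{\gamma^{16}}{\sqrt N},\qquad|u_j(i)|\ge\frac1{2\sqrt N}\qquad(j\in J').\tag{20}$$
At the cost of a factor $N$ we fix $i$, and after relabeling $i=N$.

Write $H',G,a,F$ for $H_{N-1},G_{N-1},a_{N-1},F_{N-1}$, and write $x=(x',x_N)$. Let $\lambda_l',u_l'$ be the ordered eigenvalues and the eigenvectors of $H'$. Put
$$\Psi(E)=x_N-a^TG(E)x'.$$
Most indices in $J'$ will produce an interval of real $E$ on which both $F$ and $\Psi$ are small. We first show that the set of such $E$ is short.

*Step 2: the minor.* Apply Proposition 3.3 to the rescaled minor and the vector $x'/\|x'\|$, with $L$ a large constant multiple of $\log(1/\gamma)$. Since the index is good, at most $\gamma^3n$ cells are irregular. With $m=\lceil\gamma^3n\rceil$, the probability that $m$ regular cells are unbalanced is at most $\binom nme^{-cLm}\le e^{-c\gamma^3N}$. We exclude this event, and condition on $H'$ and $H_{NN}$.

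If $E$ lies in a balanced cell $j$ with $\hat\jmath>\gamma^3n$, then $|\lambda_l'-E|\le C|\lambda_l'-z^j|$ for all $l$. Here the cells and the points $z^j$ are scaled back to $H'$. Hence
$$\|G(E)x'\|^2\ge c\|G(z^j)x'\|^2\ge cny_j^2\ge4\gamma^3N.\tag{21}$$
By (3), the remaining points $E$ with $|E|\le2+N^{-1/2}$ form a set $\mathcal N$ which is a union of at most $C\gamma^3n$ intervals, of total length at most $C\gamma^2$.

Let $\mathcal G$ be the set of $E\in[-4,4]$ outside the spectrum of $H'$ such that $\|G(E)x'\|^2\ge\gamma^3N$ and at least three of the $\lambda_l'$ lie within $1/(\gamma^2N)$ of $E$.

*Step 3: the last row.* We claim that, outside an event of probability $C\exp(-c\gamma^{280}N)$, either $\|a\|>3$ or both of the following hold:
$$\#\{l:|\langle a,u_l'\rangle|\le\gamma/\sqrt N\}\le C\gamma N,\tag{22}$$
$$\big|\{E\in\mathcal G:|F(E)|\le\gamma^{15},\ |\Psi(E)|\le\gamma^{15}\}\big|\le C\gamma^{20}.\tag{23}$$

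We first bound the means of the two left sides with doubled thresholds. For (22), the Berry–Esseen theorem and the bound on $\|u_l'\|_\infty$ give $C\gamma N$.

For (23), we may restrict attention to those $E$ for which
$$\sum_l\frac{N^{-1}+N^{-1/2}|\langle x',u_l'\rangle|}{|\lambda_l'-E|}\le N^{1/20}.$$
Indeed, the integral of this sum over $[-4,4]$, with the $N^{-2}$-neighborhoods of the poles removed, is at most $C\log N$. So the other $E$ have measure at most $N^{-1/21}\le\gamma^{20}$. For the retained $E$, the bound on $\|u_l'\|_\infty$ gives
$$|G_{ii}|\le N^{1/10},\qquad|(Gx')_i|\le N^{1/10},\qquad\|Ge_i\|\le N^{3/5}.$$

Regard $F$ and $\Psi$ as polynomials in $X=\sqrt Na$. The term $N^{-1}\sum G_{ii}(X_i^2-1)$ of $F$ has $L^2$ norm at most $CN^{-2/5}$. After its removal both polynomials are multilinear, and the coefficient of each $X_i$ has $L^3$ norm at most $CN^{-2/5}$. These bounds persist when some coordinates are replaced by Gaussian ones.

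Take a smooth cutoff on $\mathbb R^2$ which equals 1 on $[-2\gamma^{15},2\gamma^{15}]^2$, vanishes outside $[-3\gamma^{15},3\gamma^{15}]^2$, and has derivatives of order $r\le3$ bounded by $C\gamma^{-15r}$. By Lindeberg's replacement argument, its mean at $(F,\Psi)$ changes by at most $C\gamma^{-45}N^{-1/5}\le\gamma^{20}$ when $X$ is replaced by a standard Gaussian vector.

For Gaussian $X$ and $E\in\mathcal G$, the variance of $\Psi$ is at least $\gamma^3$, so $\mathbb P(|\Psi|\le3\gamma^{15})\le C\gamma^{27/2}$. Two of the three nearby eigenvalues lie on the same side of $E$. The span of their eigenvectors contains a unit vector $v\perp Gx'$, and $|v^TGv|/N\ge\gamma^2$. In the direction $v$, the function $\Psi$ is constant, while $F$ is a quadratic polynomial with leading coefficient at least $\gamma^2$ in modulus. Given the other Gaussian coordinates, therefore, $\mathbb P(|F|\le3\gamma^{15})\le C\gamma^{13/2}$. The product of the two bounds is $C\gamma^{20}$, as required.

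By Markov's inequality, the set of vectors $\tilde a$ satisfying (22) and (23) with doubled thresholds has probability at least $1/2$. By Lemma 3.1(ii), outside an event of probability $C\exp(-c\gamma^{280}N)$ there is such an $\tilde a$ with $\|a-\tilde a\|\le\gamma^{35}$. Then (22) follows from Parseval's identity.

If $\|a\|\le3$, the differences $F-\tilde F$ and $\Psi-\tilde\Psi$ have the form in (2), with $\sum|\alpha_l|\le7\gamma^{35}$. So they exceed $\gamma^{15}$ in modulus only on a set of measure $C\gamma^{20}$. This gives (23).

*Step 4: conclusion.* We show that (20), (22) and (23) cannot all hold on $\Omega$, where $\|a\|\le\|H\|\le3$. For $j\in J'$, the eigenvalue equation gives
$$|\lambda_l'-\lambda_j|\ge|u_j(N)|\,|\langle a,u_l'\rangle|,$$
an inequality also used in [11]. By interlacing and (22), after discarding $C\gamma N$ indices of $J'$, each remaining $\lambda_j$ is at distance at least $\gamma/(2N)$ from the spectrum of $H'$. By interlacing again, these $\lambda_j$ are $\gamma/N$-separated.

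Discard three more groups of indices, each of size at most $C\gamma N$.

- Those with $\lambda_j\in\mathcal N$. Their number is bounded by separation.
- Those with $j>N-3$ or $\lambda_{j+2}'-\lambda_j>1/(2\gamma^2N)$. Here we use $\sum_j(\lambda_{j+3}-\lambda_j)\le18$.
- Those with $\|G(\lambda_j)x'\|^2>N/\gamma^3$. By separation, the sum of $\|G(\lambda_j)x'\|^2$ over the remaining $j$ is at most $CN^2/\gamma^2$.

If $c_4$ is small, at least $\gamma N$ indices are left. For each of them $u_j=u_j(N)\,(-G(\lambda_j)a,\,1)$, so (20) gives
$$F(\lambda_j)=0,\qquad\|G(\lambda_j)a\|\le2\sqrt N,\qquad|\Psi(\lambda_j)|=\frac{|\langle x,u_j\rangle|}{|u_j(N)|}\le2\gamma^{16}.$$

On the interval $|E-\lambda_j|\le\gamma^{17}/N$, each distance $|\lambda_l'-E|$ is within a factor 2 of $|\lambda_l'-\lambda_j|$. By (21) and the second discarding rule, this interval lies in $\mathcal G$. On it,
$$|F'|=1+\|Ga\|^2\le CN,\qquad|\Psi'|\le\|Ga\|\,\|Gx'\|\le CN\gamma^{-3/2}.$$
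Hence $|F|\le\gamma^{15}$ and $|\Psi|\le\gamma^{15}$ throughout the interval.

These intervals are disjoint and have total length at least $2\gamma^{18}$, which contradicts (23). This proves (19). Since $\Omega\subset\Omega_1\subset\Omega_0$, all three parts of Theorem 1.1 hold with the event $\Omega$. ∎
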